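# The exact gain from adaptive sampling in rational kernel-based interpolation of frequency responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid method of Bect, Georg, Römer and Schöps models a frequency response as $K$ unknown pole pairs plus a Hardy space function. We determine how many samples any deterministic method needs, in the worst case over this model, when the data are exact, the band excludes zero frequency, and $K$ and the Hardy ball are known. Let the poles be at distance at least $\delta$ from the frequency axis. For a fixed root-mean-square error and $\delta\to0$, the best fixed nodes require $\sim\kappa^{-1}(2K-\frac12)\ln(1/\delta)$ samples, where $\kappa$ is a Green energy. The hybrid interpolant attains this bound. Adaptive sampling lowers the coefficient $2K-\frac12$ to exactly $K-\frac12$. If the residues lie in a sector about the positive axis, as for lightly damped RLC branches, the coefficient is unchanged for fixed nodes but falls to $\frac12$ for adaptive ones, a gain by the factor $4K-1$. Two rounds of sampling suffice for these gains. The next term in the sample count has order $\ln^{1/R}(1/\delta)$ with $R\ge2$ rounds, and order $\ln\ln(1/\delta)$ with unlimited rounds.

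## 1. Introduction

We study the recovery of a transfer function, such as

$$
f(s)=\mathbf j^{\mathrm T}\left(s^2\mathbf M+s\mathbf D+\mathbf K\right)^{-1}\mathbf g ,
$$

from values $f(\mathrm i\omega)$ in a band $\Omega=[\omega_{\min},\omega_{\max}]$. Each value costs the solution of a large linear system. Bect, Georg, Römer and Schöps [3] use the model

$$
f=m+g,\qquad m(s)=\sum_{j=1}^K\left\{\frac{r_j}{s-p_j}+\frac{r_j^*}{s-p_j^*}\right\},\qquad g\in H^2_{\rm sym}(\Gamma_\alpha). \tag{1.1}
$$

Here $\Gamma_\alpha=\{\Re s>-\alpha\}$, and $H^2_{\rm sym}$ consists of the Hardy functions with $g(s^*)=g(s)^*$. They fit the dominant poles by maximum likelihood and interpolate the remainder with the Szegö kernel and its pseudo-kernel. Their experiments use equidistant frequencies. They give no error bounds and leave adaptive sampling for future work. We ask how much a different reconstruction, different nodes, or adaptivity can improve on their scheme.

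Without the poles, the answer is classical. Worst-case errors are governed by Blaschke products, and the optimal rate by a Green capacity [6, 9]. Adaptivity is then of essentially no use, because the class is convex and symmetric [1]; see [8] for a recent survey. Unknown poles destroy convexity, and for other nonconvex classes, such as piecewise smooth functions, adaptivity is known to help [10].

Approximation with a bounded number of free poles was studied by Saff [13, 14]. Such results give $n$th-root rates for a fixed function, and so do not show the cost of small damping. In super-resolution from noisy data, the error is amplified by a power of the inverse separation which is about twice the number of clustered sources [2, 5]. Our fixed-node bound is of a similar nature. Pradovera [11] samples where the denominator of a Loewner surrogate is small and justifies this by a residual identity, leaving optimality aside. We know of no earlier matching upper and lower bounds for adaptive sampling of (1.1).

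In this paper, we assume exact data, $\omega_{\min}>0$, $\|g\|_{H^2}\le1$ and $\Re p_j\le-\delta$, with $\alpha$, $K$ and $\delta$ known. We show that a fixed worst-case $L^2(\Omega)$ error requires $(A+o(1))\,\kappa^{-1}\ln(1/\delta)$ samples as $\delta\to0$ for the best deterministic method. The constant $\kappa$ depends only on $\alpha$ and $\Omega$, and $A$ is as follows.

| Residues | Fixed nodes | Adaptive nodes |
|---|---|---|
| arbitrary | $2K-\frac12$ | $K-\frac12$ |
| $\lvert\Im r_j\rvert\le\Re r_j$ | $2K-\frac12$ | $\frac12$ |

We also find the order of the next term for every number of sampling rounds.

Section 2 states the minimax bounds, and Section 3 gives an adaptive algorithm which attains them. Section 4 deduces the largest possible improvement over the equidistant scheme of [3]. All proofs are in Appendix A.

*Nota bene: the dependence of our second-order term on the number of rounds has a precedent in sparse recovery [7, 12]. Remark 2.8 describes what we take from that work.*

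## 2. Minimax bounds for the rational kernel model

Fix $\alpha>0$, $0<\omega_{\min}<\omega_{\max}$, $K\ge1$ and $1<q\le\infty$. Positive constants $c,C,\delta_0$ depend only on these parameters, and $c,C$ may change from line to line. Throughout,

$$
0<\delta\le\delta_0,\qquad \Lambda=\ln(1/\delta),
$$

with $\delta_0$ sufficiently small. We write $\|u\|_\partial$ for the $L^2$ norm on the line $\Re s=-\alpha$, which is the norm of $H^2(\Gamma_\alpha)$. We write $\|u\|_q$ for the $L^q(\Omega)$ norm of $\omega\mapsto u(\mathrm i\omega)$. Up to normalization, $q=2$ gives the root-mean-square error (RMSE).

**Definition 2.1 (Model classes).** The class $\mathcal F$ consists of the functions (1.1) with $\|g\|_\partial\le1$, $\Re p_j\le-\delta$, $\Im p_j>0$ and $r_j\in\mathbb C$. The subclass $\mathcal F^+$ requires in addition $|\Im r_j|\le\Re r_j$ for all $j$. We let $\mathcal G$ denote either class, and set

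$$
\lambda=K\ \text{ if }\mathcal G=\mathcal F,\qquad \lambda=1\ \text{ if }\mathcal G=\mathcal F^+ .
$$

The admittance of an underdamped series RLC branch with inductance $L$ has residue $(2L)^{-1}(1+\mathrm i|\Re p|/\Im p)$. It satisfies the sector condition whenever its damping ratio is at most $1/\sqrt2$.

**Definition 2.2 (Methods).** An $R$-round method requests at most $R$ batches of frequencies in $\Omega$ and receives the exact values $f(\mathrm i\omega)$. Each batch, the decision to stop, and the output are arbitrary deterministic functions of the previous answers. We allow $R=\infty$.

We denote by $e_R(n)$ the infimum of $\sup_{f\in\mathcal G}\|f-\hat f\|_q$ over such methods with at most $n$ samples, and set $N_R(\varepsilon)=\min\{n:e_R(n)\le\varepsilon\}$. For a prescribed finite node set $X\subset\Omega$, the corresponding minimax error is $e(X)$.

**Definition 2.3 (Hybrid interpolant).** A hybrid interpolant is any element of $2\mathcal G$ that matches the data. That is, it has an admissible rational part $\hat m$ and a remainder with $\|\hat g\|_\partial\le2$.

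For given $\alpha$ and $K$, the log-likelihood in [3, Section 3.1] depends on $\hat m$ only through $-\|\hat g\|_\partial^2/(2\sigma^2)$, where $\hat g$ is the minimum norm interpolant of $f-\hat m$. The choice $\hat m=m$ gives $\|\hat g\|_\partial\le1$. Hence any global maximizer over the admissible poles and residues yields a hybrid interpolant. The factor $2$ leaves room for approximate maximization.

The convergence rates are expressed through the Blaschke products

$$
B_X=\prod_{x\in X}b_x,\qquad b_x(s)=\frac{s^2+x^2}{(s+2\alpha)^2+x^2}.
$$

With $\gamma(t)=\frac12\ln(1+4\alpha^2/t^2)$, define

$$
G(\omega,x)=-\ln|b_x(\mathrm i\omega)|=\gamma(\omega-x)+\gamma(\omega+x),\qquad \kappa=\min_\mu\iint G\,\mathrm d\mu\,\mathrm d\mu ,
$$

where the minimum is over probability measures on $\Omega$. From now on $\mu$ denotes the minimizer, and $X_n^\circ$ is the set of its quantiles of orders $(j-\frac12)/n$, $1\le j\le n$.

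### 2.1. Fixed nodes

**Theorem 2.4.** *For both classes and every finite $X\subset\Omega$,*

$$
e(X)\ge c\,\delta^{1/q-2K}\|B_X\|_q .
$$

*If $|X|\ge2K$, every hybrid interpolant $\hat f$ of $f\in\mathcal G$ satisfies*

$$
\|f-\hat f\|_q\le C\,\delta^{1/q-2K}\|B_X\|_\infty .
$$

*Hybrid interpolation on $X_n^\circ$, $n\ge2K$, is optimal among one-round methods up to a constant factor in the error. Uniformly for $0<\varepsilon\le1$,*

$$
N_1(\varepsilon)=\frac{\ln(1/\varepsilon)+(2K-1/q)\Lambda}{\kappa}+O(1).
$$

On these nodes, replacing the hybrid interpolant by AAA, vector fitting or any other reconstruction therefore saves at most a bounded number of samples in the worst case.

### 2.2. Adaptive nodes

The number of rounds enters through

$$
\Phi_R=\min_{k\in\mathbb N,\ 1\le k\le R}k\Lambda^{1/k}.
$$

We have $\ln\Lambda\le\Phi_R\le\Lambda$. For fixed finite $R$ and small $\delta$, $\Phi_R=R\Lambda^{1/R}$, while $\Phi_\infty$ has order $\ln\Lambda$.

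**Theorem 2.5 (Lower bound).** *For all $1\le R\le\infty$ and $n\ge0$,*

$$
e_R(n)\ge c\,\delta^{1/q-\lambda}e^{-\kappa n}. \tag{2.1}
$$

*If moreover $\frac{1-1/q}{2\kappa}\Lambda\le n\le\Lambda^3$, then*

$$
e_R(n)\ge c\,e^{c\Phi_R}\,\delta^{1/q-\lambda}e^{-\kappa n}. \tag{2.2}
$$

Together with the algorithm of Section 3, this gives our main result.

**Theorem 2.6 (Sample complexity).** *For both classes, all $1\le R\le\infty$ and all $e^{-\Lambda^2}\le\varepsilon\le1$,*

$$
c\,\Phi_R\ \le\ N_R(\varepsilon)-\frac{\ln(1/\varepsilon)+(\lambda-1/q)\Lambda}{\kappa}\ \le\ C\,\Phi_R .
$$

*The constants do not depend on $R$, $\varepsilon$ or $\delta$.*

*Remark 2.7.* The exponents $2K$, $K$ and $1$ have an informal explanation. Fixed nodes must distinguish two responses whose difference has a cluster of $2K$ poles. An adaptive method can inspect any resonance it has detected, so its main task is to detect a cluster of $K$ poles. Residues in a sector cannot cancel, and such a cluster is then as visible as a single pole.

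*Remark 2.8.* Indyk, Price and Woodruff [7] locate one large coordinate of a vector in $\mathbb R^N$ by repeated refinement. Price and Woodruff [12] show that $R$ rounds require at least of order $R\ln^{1/R}N$ linear measurements. They bound the growth of mutual information in each round by a factor proportional to the batch size, and then apply the arithmetic–geometric mean inequality.

Our proof of (2.2) uses a recursion of the same shape. It replaces information by the size of a principal part, which lets us isolate a lower-order term with exact data. Perturbing a function by a multiple of the node product is a familiar adversary device in root-finding [4].

## 3. Adaptive hybrid algorithm

Let $R<\infty$, $n_0\ge2K$ and $T=\lceil\Lambda^{1/R}\rceil$.

1. Sample on $X_1=X^\circ_{n_0}$.
2. For $k=1,\dots,R-1$, compute a hybrid interpolant $f_k$ on $X_k$. For each of its poles $p_1,\dots,p_K$, find the point of $\Omega$ nearest to $\Im p_j$, and sample $4KT$ new frequencies of $\Omega$ within distance $\delta$ of that point. Call the enlarged node set $X_{k+1}$.
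3. Return a hybrid interpolant $f_R$ on $X_R$.

Sampling near fitted poles is also the principle of [11]. Our analysis does not require these poles to be accurate, separated or even genuine.

**Theorem 3.1.** *The algorithm uses at most $n_0+4K^2T(R-1)$ samples. For every $f\in\mathcal G$ and every choice of hybrid interpolants,*

$$
\|f-f_R\|_q\le C\,n_0^{4K}e^{2KT}\,\delta^{1/q-\lambda}e^{-\kappa n_0}.
$$

The proof compares both $f$ and $f_R$ with an intermediate interpolant $f_k$, where $k$ depends on the evaluation point. The distance from that point to the fitted poles cannot collapse in every round, since it is at least $\delta$. In a round where it does not collapse, the added samples compensate for the poles of $f_k$.

## 4. Comparison with equidistant sampling

Let $N_{\rm eq}(\varepsilon)$ be the least $n$ such that $e(X)\le\varepsilon$ for the grid $X$ of $n$ equidistant points in $\Omega$. Set

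$$
V_{\rm eq}(\omega)=\frac1{|\Omega|}\int_\Omega G(\omega,x)\,\mathrm dx,\qquad \kappa_{\rm eq}=\min_\Omega V_{\rm eq}.
$$

**Corollary 4.1.** *Fix $0<\varepsilon\le1$ and $2\le R\le\infty$. As $\delta\to0$, we have $N_{\rm eq}(\varepsilon)\sim(2K-1/q)\Lambda/\kappa_{\rm eq}$, and hybrid interpolation attains this asymptotic count. Moreover,*

$$
\frac{N_1(\varepsilon)}{N_R(\varepsilon)}\to\frac{2K-1/q}{\lambda-1/q},\qquad \frac{N_{\rm eq}(\varepsilon)}{N_R(\varepsilon)}\to\frac{\kappa}{\kappa_{\rm eq}}\cdot\frac{2K-1/q}{\lambda-1/q}.
$$

*Always $1\le\kappa/\kappa_{\rm eq}\le2$, and this ratio tends to $2$ as $\alpha\to0$ with $\Omega$ fixed.*

For the RMSE, the limiting gains are as follows. The circuit example of [3] has two dominant pole pairs, and its experiments allow at most five.

| Gain | General $K$ | $K=1$ | $K=2$ | $K=5$ |
|---|---|---|---|---|
| over the best fixed nodes, $\mathcal F$ | $\frac{4K-1}{2K-1}$ | 3 | 7/3 | 19/9 |
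| over the best fixed nodes, $\mathcal F^+$ | $4K-1$ | 3 | 7 | 19 |
| over equidistant nodes, $\mathcal F$ (supremum in $\alpha$) | $\frac{8K-2}{2K-1}$ | 6 | 14/3 | 38/9 |
| over equidistant nodes, $\mathcal F^+$ (supremum in $\alpha$) | $8K-2$ | 6 | 14 | 38 |

These are worst-case limits as $\delta\to0$, not predictions for a particular benchmark. For $K>1$, the extremal responses for fixed nodes have closely spaced poles, which (1.1) permits.

## 5. Conclusion

For exact data and known model parameters, hybrid interpolation on well-chosen fixed nodes is minimax optimal among nonadaptive methods up to a constant. As $\delta\to0$, no deterministic method reduces its equidistant sample count for a fixed RMSE by more than a factor $6$ on $\mathcal F$, or $8K-2$ on $\mathcal F^+$. Neither constant can be lowered, and two rounds suffice to approach them.

We have counted samples only. The cost of the nonconvex pole fit, the selection of $\alpha$ and $K$, randomized methods and noisy data remain to be studied. Noise matters in particular for the closely spaced samples of Section 3.

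## Appendix A. Proofs

### A.1. Auxiliary results

Write $\psi^\#(s)=\psi(s^*)^*$, and call $u$ *real* if $u^\#=u$. Each $b_x$ is real, has modulus one on $\Re s=-\alpha$, and has modulus less than one in $\Gamma_\alpha$. Its poles are the reflections of its zeros in that line. Consequently,

$$
\left|\frac{B_X'(z)}{B_X(z)}\right|\le\frac{4|X|}{\operatorname{dist}(z,\mathrm iX)},\qquad z\in\Gamma_\alpha,\ \Im z>0. \tag{A.1}
$$

The first lemma follows from standard potential theory. We include the proof because we need constants independent of $n$.

**Lemma A.1.** *Let $n\ge1$ and $X\subset\Omega$ with $|X|\le n$.*

*(a) $\|B_X\|_\infty\ge e^{-\kappa|X|}$ and $\|B_X\|_q\ge ce^{-\kappa|X|}$.*

*(b) $\|B_{X_n^\circ}\|_\infty\le Ce^{-\kappa n}$.*

*(c) $|B_X(z)|\le C\|B_X\|_\infty$ if $\operatorname{dist}(z,\mathrm i\Omega)\le cn^{-2}$. Any maximizer of $|B_X(\mathrm i\,\cdot)|$ on $\Omega$ is at distance at least $cn^{-2}$ from $X$.*

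*Proof.* The function $V(z)=-\int\ln|b_x(z)|\,\mathrm d\mu(x)$ is twice the Green equilibrium potential of the regular set $\Sigma=\mathrm i\Omega\cup(-\mathrm i\Omega)$ in $\Gamma_\alpha$. Thus $V$ is continuous, equals $\kappa$ on $\Sigma$, is harmonic and less than $\kappa$ off $\Sigma$, and vanishes on the boundary and at infinity [15, Section II.5].

Open the slit $\mathrm i\Omega$ by the Joukowski map. Then $V$ extends harmonically across the unit circle by reflection, and its normal derivative there is nonzero by Hopf's lemma. This has two consequences. First,

$$
\kappa-V(z)\le C\operatorname{dist}(z,\mathrm i\Omega)^{1/2}\quad\text{near }\mathrm i\Omega. \tag{A.2}
$$

Second, in the variable $\omega=\omega_{\min}+|\Omega|(1-\cos\theta)/2$, we have $\mathrm d\mu=\varphi(\theta)\,\mathrm d\theta$ on $[0,\pi]$, with $\varphi$ positive, even, $2\pi$-periodic and analytic.

(a) We have $\int\ln|B_X(\mathrm i\omega)|\,\mathrm d\mu=-\kappa|X|$, which gives the first bound. The Lebesgue density $\mu'$ satisfies $\int\ln\mu'\,\mathrm d\mu<\infty$. Jensen's inequality gives $\ln\|B_X\|_1\ge-\kappa|X|-\int\ln\mu'\,\mathrm d\mu$, and Hölder's inequality gives the second bound.

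(b) By the properties of $\varphi$, the map $\chi(\omega)=-\cos(\pi\mu([\omega_{\min},\omega]))$ is an analytic diffeomorphism of $\Omega$ onto $[-1,1]$, endpoints included. It takes $\mu$ to the arcsine law and $X_n^\circ$ to the Chebyshev nodes. Hence $\prod_{x\in X_n^\circ}|\chi(\omega)-\chi(x)|\le2^{1-n}$.

Since $\omega_{\min}>0$, the function $S(\omega,x)=G(\omega,x)+\ln|\chi(\omega)-\chi(x)|$ is $C^1$ on $\Omega^2$. Its $\mu$-integral in $x$ equals $\kappa-\ln2$. Its variation in $x$ is bounded, so $\sum_{x\in X_n^\circ}S(\omega,x)\ge n(\kappa-\ln2)-C$. These two estimates give (b).

(c) The maximum principle gives $\ln|B_X|\le(V/\kappa)\ln\|B_X\|_\infty$. By (a), it follows that $|B_X(z)|\le\|B_X\|_\infty e^{n(\kappa-V(z))}$, and (A.2) gives the first claim. Cauchy's estimate then yields $|B_X'|\le Cn^2\|B_X\|_\infty$ on $\mathrm i\Omega$, which gives the second. ∎

Let $U$ be the closed neighborhood of $\mathrm i\Omega$ of radius $\frac12\min(\alpha,\omega_{\min})$. For $f\in2\mathcal F$, with a fixed decomposition (1.1), put

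$$
D_f(z)=\min\{1,|z-p_1|,\dots,|z-p_K|\}.
$$

Since $q>1$ and $\Re p_j\le-\delta$, direct integration gives

$$
\|D_f^{-l}\|_q\le C\delta^{1/q-l},\qquad 1\le l\le2K. \tag{A.3}
$$

The next lemma uses the classical device of clearing denominators, as in [14].

**Lemma A.2.** *If $f,\tilde f\in2\mathcal F$ agree on $\mathrm iX$ and $|X|\ge2K$, then*

$$
|f(z)-\tilde f(z)|\le C\,|B_X(z)|\,D_f(z)^{-K}D_{\tilde f}(z)^{-K},\qquad z\in U .
$$

*Proof.* Let $Q(s)=\prod_p(s-p)(s-p^*)/(1+|p|)^2$, where $p$ runs over the $2K$ poles $p_j,\tilde p_j$. Its coefficients are bounded by $C$. Set $P=Q\,(m-\tilde m)$, a polynomial of degree less than $4K$, and $h=g-\tilde g$, so that $\|h\|_\partial\le4$.

By symmetry, $P=-Qh$ at the $2|X|\ge4K$ points of $\pm\mathrm iX$. The derivatives of $Qh$ up to order $4K$ are bounded by $C$ on $[-\mathrm i\omega_{\max},\mathrm i\omega_{\max}]$, and hence so are its divided differences up to that order. Newton's formula now bounds the coefficients of $P$ by $C$.

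It follows that $v=(P+Qh)/(s+2\alpha)^{4K}$ has norm at most $C$ in $H^2(\Gamma_\alpha)$. It vanishes at the zeros of $B_X$, so $v/B_X$ belongs to $H^2(\Gamma_\alpha)$ with the same norm. Therefore $|v|\le C|B_X|$ on $U$.

Finally, for $z\in U$ we have $|z-p|/(1+|p|)\ge c\min(1,|z-p|)$ and $|z-p^*|/(1+|p|)\ge c$. Hence $|Q|\ge cD_f^KD_{\tilde f}^K$ on $U$. ∎

**Lemma A.3.** *Let $u$ be a real, strictly proper rational function without poles on $\Re s=-\alpha$. Let $m$ be the sum of its principal parts in $\Gamma_\alpha$. Then $u-m\in H^2_{\rm sym}(\Gamma_\alpha)$ and $\|u-m\|_\partial\le\|u\|_\partial$.*

*Proof.* The functions $m$ and $u-m$ belong to the Hardy spaces of opposite half-planes, so they are orthogonal on the common boundary. ∎

### A.2. Proof of Theorem 2.4

The upper bound follows from Lemma A.2 and (A.3), because $D_f^{-K}D_{\hat f}^{-K}\le D_f^{-2K}+D_{\hat f}^{-2K}$.

For the lower bound, cover $\Omega$ by at most $C/\delta$ intervals $I=\Omega\cap[\nu-\delta,\nu+\delta]$ with $\nu\in\Omega$. On one of them, $\|B_X\|_{L^q(I)}\ge c\delta^{1/q}\|B_X\|_q$. For this $\nu$ and $1\le J\le2K$, define

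$$
t=\frac{\delta}{16K(|X|+1)},\qquad p_j=\mathrm i\nu-\delta-(j-1)t,\qquad \psi(s)=\frac{\zeta}{\prod_{j=1}^J(s-p_j)},
$$

and set $u_J=B_X(\psi+\psi^\#)$. Take $|\zeta|$ to be a small constant, so that $\|u_J\|_\partial\le1$, and choose its phase so that $\zeta B_X(p_1)>0$.

The function $u_J$ vanishes on $\mathrm iX$. On $\mathrm iI$ we have $|\psi|\ge c\delta^{-J}$ and $|\psi^\#|\le C$. Thus

$$
\|u_J\|_q\ge c\,\delta^{1/q-J}\|B_X\|_q. \tag{A.4}
$$

The residue of $u_J$ at $p_j$ is $\zeta B_X(p_j)/\prod_{l\ne j}(p_j-p_l)$. The denominator is real, with sign $(-1)^{j-1}$. By (A.1), the argument of the numerator is at most $2Kt\cdot4|X|/\delta\le\frac12<\frac\pi4$ in modulus. The residues therefore lie alternately in the sector $|\Im r|\le\Re r$ and in its negative.

For $J=2K$, Lemma A.3 gives $u_{2K}=m_+-m_-+g$ with $m_++g\in\mathcal F^+$ and $m_-\in\mathcal F^+$. These two responses have identical data, so $e(X)\ge\frac12\|u_{2K}\|_q$ for both classes. The remaining assertions follow from Lemma A.1(a) and (b). ∎

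### A.3. Proof of Theorem 2.5

We may assume that batches are nonempty and that no frequency is repeated. Run the method on $f=0$, and let $X$ be the set it samples. The function $u_\lambda$ from Section A.2 belongs to $\mathcal G$ and produces the same answers. By (A.4) and Lemma A.1(a), the worst-case error is at least

$$
c\,\delta^{1/q-\lambda}e^{-\kappa|X|}. \tag{A.5}
$$

This proves (2.1).

For (2.2), set

$$
\kappa_0=\min_{\Omega^2}G\in(0,\kappa],\qquad M=\lfloor c_1\Phi_R\rfloor,\qquad \eta=e^{-\kappa n+\kappa_0M}.
$$

We will choose a large constant $C_1$, then a small constant $c_1\le1$, and finally $\delta_0$. In particular, we take $c_1$ small enough that $M\le n$. It suffices to force an error of at least $c\eta\delta^{1/q-\lambda}$. If $|X|\le n-M$, this follows from (A.5), so assume $|X|>n-M$.

We answer zero until a batch takes the number of requests above $n-M$. We then introduce a resonance, and move it away from the new nodes in each later round without changing any earlier answer.

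Let $X_1$ contain all requests up to and including this critical batch. Choose $X_0\subset X_1$ of size $n-M$ that contains all frequencies already answered. Later batches produce sets $X_2,X_3,\dots$, with $M_k=|X_{k+1}\setminus X_k|\ge1$ and $\sum_kM_k\le M$.

**Scales.** Define

$$
\ell_1=C_1(M+\ln\Lambda),\qquad \ell_{k+1}=C_1M_k\ell_k .
$$

We claim that, whatever the later batches are,

$$
\ell_k\le\Lambda/4,\qquad e^{-\ell_k}\le\frac{2^{-k}}{n\Lambda}. \tag{A.6}
$$

The second bound follows from $C_1\ge5$, $\Lambda\ge2$ and $n\le\Lambda^3$. For the first, note that $\ell_1\le C_1(c_1\Lambda+\ln\Lambda)\le\Lambda/4$.

If $X_{k+1}$ exists, then $k+1\le R$. Both $M/c_1$ and $\ln\Lambda$ are therefore at most $(k+1)\Lambda^{1/(k+1)}$. For small $c_1$, the arithmetic–geometric mean inequality gives

$$
\ell_{k+1}\le\ell_1\left(\frac{C_1M}{k}\right)^k\le2C_1(k+1)(2C_1c_1)^k\Lambda\le\frac\Lambda4 .
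$$

**Invariants.** Let $Q_\nu(s)=\prod_{j=1}^\lambda(s-\mathrm i\nu+j\delta)$. We construct frequencies $\nu_k\in\Omega$ and real, strictly proper rational functions $f_k$ with the following properties.

- **(I1)** The function $f_k$ matches all answers on $X_k$, and $\|f_k\|_\partial\le1-2^{-k}$. Its poles in $\overline{\Gamma_\alpha}$ are simple and lie among the zeros of $Q_{\nu_k}$ and their conjugates.
- **(I2)** Its residue at $\mathrm i\nu_k-\delta$ equals $c_2\eta\delta^{1-\lambda}e^{z_k}$, where $c_2>0$ is a constant and $|z_k|\le\frac12-2^{-k}$.
- **(I3)** We have $\operatorname{dist}(\nu_k,X_k)\ge e^{-\ell_k}$. The sum of the principal parts of $f_k/B_{X_k}$ at the zeros of $Q_{\nu_k}$ is
$$
\psi_k(s)=P_k(s-\mathrm i\nu_k)/Q_{\nu_k}(s),
$$
where $\deg P_k<\lambda$ and the coefficients of $P_k$ have modulus at most $e^{\ell_k}$.

By Lemma A.3, (I1) and (I2) imply $f_k\in\mathcal G$. To verify (I3), we use the following consequence of Cauchy's estimates and Newton's formula.

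$(*)$ If $w$ is holomorphic and bounded by $A$ on $|z|\le\varrho$, with $2K\delta\le\varrho\le1$, then its interpolating polynomial at $-\delta,\dots,-\lambda\delta$ has coefficients bounded by $CA\varrho^{-K}$.

**Initialization.** Let $\nu_1$ maximize $|B_{X_1}(\mathrm i\,\cdot)|$ on $\Omega$. Assume that it lies in the left half of $\Omega$; otherwise, reverse the direction of all shifts below. Lemma A.1(a), together with $|b_x|\le e^{-\kappa_0}$ on $\mathrm i\Omega$, gives

$$
|B_{X_1}(\mathrm i\nu_1)|\ge\eta e^{-\kappa_0M},\qquad |B_{X_0}(\mathrm i\nu_1)|\ge e^{-\kappa|X_1|+\kappa_0(|X_1|-n+M)}\ge\eta .
$$

By Lemma A.1(c), $\operatorname{dist}(\nu_1,X_1)\ge cn^{-2}$. By (A.1), $|B_{X_0}|$ and $|B_{X_1}|$ stay within a factor $2$ of their central values on a disc about $\mathrm i\nu_1$ of radius $\varrho=cn^{-3}\ge2K\delta$. Set

$$
f_1=B_{X_0}(\psi+\psi^\#),\qquad \psi=\frac{\zeta}{Q_{\nu_1}},\qquad \zeta=\frac{(\lambda-1)!\,c_2\eta}{B_{X_0}(\mathrm i\nu_1-\delta)} .
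$$

This function vanishes on $\mathrm iX_0$, and we answer the critical batch with its values. Since $|\zeta|\le Cc_2$, (I1) holds for small $c_2$. Property (I2) holds with $z_1=0$.

The polynomial $P_1$ interpolates $z\mapsto\zeta\,(B_{X_0}/B_{X_1})(\mathrm i\nu_1+z)$, which is bounded by $Ce^{\kappa_0M}$ on $|z|\le\varrho$. By $(*)$, its coefficients are at most $Cn^{3K}e^{\kappa_0M}$. Thus (I3) holds for large $C_1$.

**Moving the poles.** For $0\le t\le e^{-3\ell_k}$, set

$$
\Delta_t(s)=\psi_k(s-\mathrm it)-\psi_k(s),\qquad f_k^t=f_k+B_{X_k}(\Delta_t+\Delta_t^\#).
$$

Then $f_k^t=f_k$ on $\mathrm iX_k$. The old poles in $\Gamma_\alpha$ cancel, and are replaced by the zeros of $Q_{\nu_k+t}$ and their conjugates. By (I3) and (A.6),

$$
\|f_k^t-f_k\|_\partial\le2t\|\psi_k'\|_\partial\le Ce^{-2\ell_k}\le2^{-k-1}.
$$

The residue in (I2) is multiplied by $B_{X_k}(\mathrm i\nu_k+\mathrm it-\delta)/B_{X_k}(\mathrm i\nu_k-\delta)$. By (A.1), this factor has a logarithm of modulus at most $8ne^{\ell_k}t\le2^{-k-1}$. Hence $f_k^t$ satisfies the bounds in (I1) and (I2) with index $k+1$, and it belongs to $\mathcal G$. By (A.6), all shifts together amount to at most $1/\Lambda$, so the frequencies remain in $\Omega$.

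**Induction step.** Suppose that another batch is requested. Since $2ne^{-4\ell_k}<e^{-3\ell_k}$, we can choose $t$ so that $\nu_{k+1}=\nu_k+t$ is at distance at least $e^{-4\ell_k}$ from the new nodes. By (I3), the same holds for the old ones. We answer with the values of $f_{k+1}=f_k^t$.

Consider the disc of radius $\varrho=\frac12e^{-4\ell_k}$ about $\mathrm i\nu_{k+1}$. We have $\varrho\ge2K\delta$, because $4\ell_k\le\ell_{k+1}\le\Lambda/4$. On this disc, each new Blaschke factor has modulus at least $c\varrho\ge e^{-5\ell_k}$. The polynomial $P_{k+1}$ interpolates

$$
z\mapsto P_k(z)\big/B_{X_{k+1}\setminus X_k}(\mathrm i\nu_{k+1}+z).
$$

By $(*)$, its coefficients are at most $Ce^{(1+5M_k+4K)\ell_k}$. This is at most $e^{\ell_{k+1}}$ when $C_1\ge4K+7$, which proves (I3).

**Termination.** Suppose that the method stops with the set $X_k$. By (A.6), $\delta\le e^{-3\ell_k}$. Thus $f_k$ and $f_k^\delta$ both belong to $\mathcal G$, and both produce all the answers given.

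Write $\psi_k(s)=\sum_{j=1}^\lambda w_j/(s-\mathrm i\nu_k+j\delta)$ and $W=\max_j|w_j|$. For $s=\mathrm i(\nu_k+\delta y)$ with $0\le y\le1$,

$$
\Delta_\delta(s)=\frac1\delta\sum_{j=1}^\lambda w_j\left\{\frac1{j+\mathrm i(y-1)}-\frac1{j+\mathrm iy}\right\}.
$$

The $\lambda$ functions in braces have distinct poles, so they are linearly independent. The $L^q$ norm of $\Delta_\delta$ on this segment is therefore at least $cW\delta^{1/q-1}$, whereas that of $\Delta_\delta^\#$ is at most $CW\delta^{1/q}$.

By (A.1), $|B_{X_k}|\ge\frac12|B_{X_k}(\mathrm i\nu_k-\delta)|$ on the segment. By (I2), $W|B_{X_k}(\mathrm i\nu_k-\delta)|\ge c\eta\delta^{1-\lambda}$. Hence

$$
\|f_k^\delta-f_k\|_q\ge c\,\eta\,\delta^{1/q-\lambda},
$$

and the method errs by at least half of this on one of the two responses. ∎

### A.4. Proof of Theorem 3.1

The sample count is immediate. Fix $s\in\mathrm i\Omega$, and let $\rho=c_0n_0^{-2}$ with $c_0<1$ a small constant. Define

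$$
d_k=\min\{\rho,D_{f_k}(s)\},\qquad \beta_k=\max_{|z-s|\le d_k}|B_{X_k}(z)| .
$$

The disc $|z-s|\le\rho$ lies in $U$. By Lemma A.1(b) and (c), $|B_{X_1}|\le Ce^{-\kappa n_0}$ on this disc.

**A local comparison.** We claim that every $h\in2\mathcal G$ which agrees with $f_k$ on $\mathrm iX_k$ satisfies

$$
|h(s)-f_k(s)|\le C\beta_kd_k^{-2K}D_h(s)^{-\lambda}. \tag{A.7}
$$

For $\mathcal G=\mathcal F$, this follows directly from Lemma A.2.

For $\mathcal G=\mathcal F^+$, choose $t\in[d_k/4,d_k/2]$ such that the circle $|z-s|=t$ is at distance at least $d_k/(16K)$ from the poles $p_1,\dots,p_K$ of $h$. This is possible because the excluded radii have total length at most $d_k/8$. On the circle, Lemma A.2 gives

$$
|h-f_k|\le A:=C\beta_kd_k^{-2K}.
$$

Inside the circle, $f_k$ is holomorphic. Let $I$ index the poles $p_j$ of $h$ that lie inside. The sector condition and the residue theorem give

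$$
\sum_{j\in I}|r_j|\le\sqrt2\,\Re\sum_{j\in I}r_j\le\sqrt2\,tA .
$$

By Cauchy's formula,

$$
(h-f_k)(s)=\frac1{2\pi\mathrm i}\oint_{|z-s|=t}\frac{(h-f_k)(z)}{z-s}\,\mathrm dz+\sum_{j\in I}\frac{r_j}{s-p_j}.
$$

The right-hand side has modulus at most $A+\sqrt2\,tA/D_h(s)$, which proves (A.7).

**A good round.** We next show that

$$
\min_{1\le k\le R}\beta_kd_k^{-2K}\le Cn_0^{4K}e^{2KT}e^{-\kappa n_0}. \tag{A.8}
$$

If $d_1\ge\min(\rho,e^{-T})$, take $k=1$. Assume therefore that $d_1<\rho$ and $d_1<e^{-T}$.

If $d_k<d_{k-1}^T$ held for all $2\le k\le R$, we would have $d_R<\rho$ and $d_R<e^{-T^R}\le\delta$. This contradicts $D_{f_R}(s)\ge\delta$. So there is a first $k\ge2$ with $d_k\ge d_{k-1}^T$, and for this $k$ we have $d_{k-1}<\rho$.

The interpolant $f_{k-1}$ then has a pole at distance $d_{k-1}\ge\delta$ from $s$. Since projection onto $\Omega$ is a contraction, the $4KT$ nodes $x$ added for this pole satisfy $|\mathrm ix-s|\le2d_{k-1}$.

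Put $d=\max(d_{k-1},d_k)\le c_0$, so that $d^T\le d_k$. For $|z-s|\le d_k$ and small $c_0$, each of these nodes gives

$$
|b_x(z)|\le C|z-\mathrm ix|\le3Cd\le d^{1/2}.
$$

All other added factors have modulus at most one. Hence

$$
\beta_k\le Ce^{-\kappa n_0}d^{2KT}\le Ce^{-\kappa n_0}d_k^{2K},
$$

which proves (A.8).

**The error bound.** Both $f$ and $f_R$ agree with $f_k$ on $\mathrm iX_k$. Apply (A.7) to each of them, with $k$ given by (A.8). This yields

$$
|f(s)-f_R(s)|\le Cn_0^{4K}e^{2KT}e^{-\kappa n_0}\left(D_f(s)^{-\lambda}+D_{f_R}(s)^{-\lambda}\right).
$$

This bound no longer involves $k$, and it holds for all $s\in\mathrm i\Omega$. Taking $L^q$ norms and using (A.3) completes the proof. ∎

### A.5. Proof of Theorem 2.6

Let $n^*=\kappa^{-1}\{\ln(1/\varepsilon)+(\lambda-1/q)\Lambda\}$.

Run the algorithm of Section 3 with the number of rounds $k\le R$ that attains $\Phi_R$, so that $kT\le2\Phi_R$. Take $n_0=\lceil n^*+C_2\Phi_R\rceil$. For small $\delta_0$ we have $2K\le n_0\le\Lambda^3$, and hence $\ln n_0\le3\Phi_R$. Theorem 3.1 bounds the error by

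$$
C\varepsilon\,e^{(16K-\kappa C_2)\Phi_R},
$$

which is at most $\varepsilon$ for a large constant $C_2$. The algorithm uses at most $n_0+8K^2\Phi_R$ samples. This proves the upper bound.

Now let $n=N_R(\varepsilon)$. The upper bound gives $n\le\Lambda^3$, and (2.1) gives $n\ge n^*-C\ge\frac{1-1/q}{2\kappa}\Lambda$. Thus (2.2) applies, and yields $n\ge n^*+c\Phi_R-C$. Since $\Phi_R\ge\ln\Lambda$, the last constant is absorbed for small $\delta_0$. ∎

### A.6. Proof of Corollary 4.1

Let $B_n$ be the Blaschke product of $n$ equidistant nodes. Riemann sums of the continuous kernel $\min(G,A)$ converge uniformly in $\omega$. Letting $A\to\infty$ and using Dini's theorem, we obtain

$$
\limsup_{n\to\infty} n^{-1}\ln\|B_n\|_\infty\le-\kappa_{\rm eq}.
$$

For an interval $I\subset\Omega$, the function $x\mapsto\int_IG(\omega,x)\,\mathrm d\omega$ is continuous. Jensen's inequality on $I$ therefore gives

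$$
\liminf_{n\to\infty} n^{-1}\ln\|B_n\|_q\ge-\frac1{|I|}\int_IV_{\rm eq}.
$$

Shrinking $I$ to a minimizer of $V_{\rm eq}$ shows that both norms equal $e^{-\kappa_{\rm eq}n+o(n)}$. The limits as $\delta\to0$ now follow from Theorems 2.4 and 2.6, since $\Phi_R\le2\sqrt\Lambda$ for $R\ge2$.

By Fubini's theorem, $\kappa=\int V_{\rm eq}\,\mathrm d\mu$. Since $\gamma$ is even and decreasing on $(0,\infty)$, every $\omega\in\Omega$ satisfies

$$
\int_0^{|\Omega|}\gamma\ \le\ |\Omega|\,V_{\rm eq}(\omega)=\int_{\Omega\cup(-\Omega)}\gamma(\omega-x)\,\mathrm dx\ \le\ 2\int_0^{|\Omega|}\gamma .
$$

Hence $\kappa_{\rm eq}\le\kappa\le2\kappa_{\rm eq}$.

As $\alpha\to0$, the function $\gamma/(2\pi\alpha)$ is an approximate identity. Therefore $\kappa_{\rm eq}\le V_{\rm eq}(\omega_{\max})\sim\pi\alpha/|\Omega|$. On the other hand, integrating $V(\mathrm i\omega)\le\kappa$ over $[\omega_{\min}-h,\omega_{\max}+h]$ gives

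$$
(|\Omega|+2h)\,\kappa\ge\int_{-h}^h\gamma\sim2\pi\alpha
$$

for every fixed $h>0$. Thus $\kappa/\kappa_{\rm eq}\to2$. ∎
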